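# Exponential bounds for the leave-one-out and out-of-bag error estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

For many learning rules, the leave-one-out estimate of the generalization error is known to have a small variance, but no comparable exponential bound is available. We prove a sub-Gaussian bound under one condition: on every data set, deleting an example changes the loss little on average over the deleted example. For the $k$-nearest neighbor rule in an arbitrary metric space, the exponent is $n\varepsilon^2/(1+10k)$. It does not involve the dimension, and its order is optimal for $k$-local rules.

We then determine over which smoothness classes of losses the out-of-bag estimate is, as Breiman observed empirically, as accurate as a test set of size $n$. Up to constants, this holds for every bounded base learner, every distribution and every confidence level when the loss has smoothness $\alpha>1$. For $\alpha=1$ the worst-case accuracy of half-sample subagging is of order $\sqrt{\ln(n)/n}$, and for $\alpha<1$ it is of order $n^{-\alpha/2}$.

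## 1 Introduction and motivation

A learning rule turns a sample $\mathcal D_n=(Z_i)_{1\le i\le n}$ of independent examples $Z_i=(X_i,Y_i)$, with common law $\mathbb P$, into a predictor $\phi_n$. For a loss $L$ with values in $[0,1]$, its generalization error is the random variable $R_n=\mathbb E[L(\phi_n(X),Y)\mid\mathcal D_n]$. A test set of $n$ further examples would estimate $R_n$ within $\varepsilon$, except with probability $2\exp(-2n\varepsilon^2)$. This exponential tail is what allows one test set to compare very many predictors. When there is no test set, a classical substitute is the leave-one-out estimate $\widehat R_n$, which tests each example on the predictor trained without it.

Bagging [BRE96a] trains a base learner on random resamples of the data, called bags, and averages the results. It is called subagging when the bags are drawn without replacement. The out-of-bag estimate [BRE96b] tests each example on the average of the predictors whose bags miss it. With infinitely many bags, this is the leave-one-out estimate of the bagged rule. It is the standard error estimate for random forests, and [BRE01, Section 3.1] reports on empirical grounds that it matches the accuracy of a test set as large as the training set.

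Two questions follow. *Does the leave-one-out estimate have an exponential tail for rules in which a single example can change a prediction completely? Is Breiman's observation a theorem, whatever the base learner?*

[RW78] and [DW79] prove that $\mathbb E(\widehat R_n-R_n)^2=O(k/n)$ for $k$-local rules, whose prediction depends only on the $k$ nearest examples. This bound is free of the dimension, but the exponential bounds are not. For the $k$-nearest neighbor rule in $\mathbb R^d$, [DW79] obtain an exponent of order $n\varepsilon^3/(k\gamma_d)$, where $\gamma_d$ grows exponentially with $d$. Such a constant also appears in [DGL96, Chapter 24] and [CM18]. The closest result to ours is that of [BWT19]. It is a dimension-free exponential bound of width $\sqrt{(k+\ln n)/n}$, centered on a different estimate built from several hold-out sets.

For general rules, [KR99] show that polynomial tails cannot always be avoided, and [NUW25] give lower bounds on the mean squared error of cross-validation. Exponential bounds hold under uniform stability [BE02, FV18, FV19, BKZ20], or when the effect of each fixed example is small with very high probability or in high moments [KN02, AS19]. Nearest neighbor classifiers and bagged predictors are in general not uniformly stable.

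For bagging, [EEP05] bound the stability of the ensemble by that of the base learner. [SBW24a, SBW24b] prove mean-square stability for every bounded base learner (see also [BS26]), and such stability leads to variance bounds [BBJM20]. [COR10] proves a Hoeffding-type bound for the average hold-out error of the *individual* predictors. For a convex loss, that statistic bounds the error of the ensemble from above, but the gap can be of order one. For quadratic losses, one can reach the ensemble by testing pairs of predictors on the examples that both bags miss [MLIS20, DPRK24]. To our knowledge, no exponential bound was known for the out-of-bag estimate with a general smooth loss and an arbitrary base learner.

Our **main result** is the following. Suppose that for every data set of size between $n/2$ and $n$, and every test point, the *average* change in the loss over all single deletions is at most $\beta$ in absolute value. Then for all $\varepsilon>0$,
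$$\Pr\big(|\widehat R_n-R_n|\ge\varepsilon+\beta\big)\le2\exp\Big(-\frac{n\varepsilon^2}{1+5n\beta}\Big).$$
This bound and its multiscale version have three consequences.

- Every $k$-local rule has $\beta\le 2k/n$. The variance bound of [RW78, DW79] therefore extends to a sub-Gaussian bound of the same order, in any space.
- For smooth losses, the out-of-bag estimate has the accuracy of a test set, up to constants, for every base learner. We find the exact order of smoothness at which this stops being true.
- Choosing among $M$ bagged, kernel or nearest neighbor regressors costs $O(\sqrt{\ln(M)/n})$, with no example set aside.

The proof writes $\widehat R_n-R_n$, up to a small remainder, as an average of martingales over the orderings of the sample. It combines several known ideas. Passing exponential moments through such an average goes back to [HOE63]; [BKL99] apply this convexity argument to $k$-fold cross-validation, and [COR10] applies it to subagging. Testing each example on a function of the preceding ones is the progressive validation of [BKL99]. Successive corrections of a hold-out estimate appear in [BWT19], and dyadic telescoping in [BKZ20].

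Section 2 fixes the notation, and Section 3 treats the leave-one-out estimate. Sections 4 and 5 deal with bagged regressors and classifiers, and Section 6 with selection.

## 2 Main notations

We write $[n]=\{1,\dots,n\}$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The letters $c,C$ denote positive absolute constants, and $C_\alpha$ depends only on $\alpha$. Their values may change from line to line.

A rule is described by its loss $\psi(\mathcal D,z)\in[0,1]$ at the point $z$ after training on $\mathcal D$. We assume that $\psi$ is measurable and does not depend on the order of $\mathcal D$. It need only be defined at the sample sizes that we use. For $S\subseteq[n]$, put $\mathcal D_S=(Z_i)_{i\in S}$ and $\psi_S=\psi(\mathcal D_S,\cdot)$, and let $\mathbb P_S$ be the empirical measure of $\mathcal D_S$. The index $-i$ stands for $[n]\setminus\{i\}$. Thus
$$R_n=\mathbb P\psi_{[n]},\qquad \widehat R_n=\frac1n\sum_{i=1}^n\psi_{-i}(Z_i).$$

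**Definition 1 (Subsampling bias).** For $t\le s$, let $T$ be a uniform subset of $[s]$ of size $t$, and put
$$b(s,t)=\sup_{\mathcal D\in\mathcal Z^s,\ z\in\mathcal Z}\big|\psi(\mathcal D,z)-\mathbb E_T\,\psi(\mathcal D_T,z)\big|.$$

The average is inside the absolute value. A few deletions may therefore have a large effect, and effects of opposite signs may cancel.

**Definition 2 (Total influence).** The rule has total influence at most $\kappa$ if, for all $t$, all $\mathcal D\in\mathcal Z^t$ and all $z$,
$$\sum_{j=1}^t\big|\psi(\mathcal D,z)-\psi(\mathcal D_{[t]\setminus\{j\}},z)\big|\le\kappa.$$
In this case $b(t,t-1)\le\kappa/t$.

**Example 3 (Local rules).** Let $\mathcal X$ be a metric space, with ties in distance broken by a fixed measurable order on $\mathcal Z$. Random tie-breaking is covered by including a random mark in each example. Suppose that the prediction at $x$ depends only on $x$ and its $k$ nearest examples. Deleting any other example has no effect, so $\kappa=k$ for every loss.

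**Example 4 (Local averages).** Let $Y\in[0,1]$, and let $\phi(x)=\sum_jw_jY_j$ be the Nadaraya–Watson estimate with any nonnegative kernel. Give it a default value in $[0,1]$ when the kernel vanishes on the whole sample. If $\phi^{(j)}$ is the estimate without example $j$, then
$$\phi(x)-\phi^{(j)}(x)=w_j\big(Y_j-\phi^{(j)}(x)\big).$$
Hence $\sum_j|\phi(x)-\phi^{(j)}(x)|\le1$. The same inequality holds for the $k$-nearest neighbor regressor, where at most $k$ deletions have an effect, each at most $1/k$. For the square loss, both rules have $\kappa=2$.

**Definition 5 (Subagged predictor).** Let $\mathcal A$ be a closed convex subset of the unit ball of a Euclidean space of any dimension. A base learner maps $m$ examples to a predictor with values in $\mathcal A$. For $|V|=m$, let $h_V$ be its output on $\mathcal D_V$, averaged over the order of the examples and over any internal randomness. For $|S|\ge m$, put
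$$\phi_S=\mathbb E_V\,h_V,\qquad \psi_S(x,y)=L(\phi_S(x),y),$$
where $V$ is a uniform subset of $S$ of size $m$. We write $\nu=n-m$.

Since $\phi_{-i}$ is the average over the bags that miss $i$, the statistic $\widehat R_n$ is here the out-of-bag estimate.

**Definition 6 (Order of a loss).** Let $0<\alpha\le2$. A loss $L:\mathcal A\times\mathcal Y\to[0,1]$ has order $\alpha$ with constant $K>0$ if
$$|\mathbb EL(\xi,y)-L(\mathbb E\xi,y)|\le K\big(\mathbb E\|\xi-\mathbb E\xi\|^2\big)^{\alpha/2}$$
for every $y$ and every finitely supported random vector $\xi$ in $\mathcal A$.

**Example 7.** For $\alpha\le1$, an $\alpha$-Hölder loss has order $\alpha$, by Jensen's inequality. For $\alpha>1$, a loss whose gradient is $(\alpha-1)$-Hölder with constant $H$ has order $\alpha$ with $K=H/\alpha$, by Taylor's formula. After rescaling, the square, Brier, Huber, logistic and exponential losses have order $2$ on bounded sets. The absolute, hinge and quantile losses have order $1$.

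## 3 Results for the leave-one-out estimate

### 3.1 A general inequality

**Theorem 8 (Multiscale bound).** Let $n\ge r_0>r_1>\dots>r_J\ge1$ be integers, and put $t_j=n-r_j$. Let $c_0\ge1$, and let $c_j\ge2b(t_j,t_{j-1})$ for $1\le j\le J$. Then for all $\varepsilon>0$,
$$\Pr\big(|\widehat R_n-R_n|\ge\varepsilon+b(n-1,t_J)+b(n,t_J)\big)\le2\exp(-2\varepsilon^2/\sigma^2),$$
with
$$\sigma^2=\sum_{j,l=0}^J\frac{c_jc_l}{\max(r_j,r_l)}.$$

**Proof.** Let $g(\mathcal D,z)$ be a bounded function, symmetric in a sample $\mathcal D$ of size $t<n$. Define its average hold-out deviation
$$\Delta_t(g)=\mathbb E_T\,(\mathbb P_{[n]\setminus T}-\mathbb P)g_T,$$
where $T$ is a uniform subset of $[n]$ of size $t$. The argument has three steps.

*1. Reduction to $\Delta_{t_J}(\psi)$.* Draw $i$ uniformly in $[n]$, and then $T$ uniformly among the subsets of $[n]\setminus\{i\}$ of size $t_J$. The pair $(T,i)$ is uniform among the pairs with $i\notin T$. Hence $\widehat R_n$ is within $b(n-1,t_J)$ of $\mathbb E_T\mathbb P_{[n]\setminus T}\psi_T$. Also, $R_n$ is within $b(n,t_J)$ of $\mathbb E_T\mathbb P\psi_T$. Therefore
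$$|\widehat R_n-R_n-\Delta_{t_J}(\psi)|\le b(n-1,t_J)+b(n,t_J).\tag{1}$$

*2. Telescoping.* Let $d^0=\psi$ on samples of size $t_0$. For $j\ge1$ and $|S|=t_j$, let
$$d^j_S=\psi_S-\mathbb E_{T\subseteq S,\,|T|=t_{j-1}}\psi_T.$$
Each $d^j$ is symmetric and takes its values in a fixed interval of length $c_j$.

Draw $S$ uniformly of size $t_j$, then $i\notin S$ and $T\subseteq S$ of size $t_{j-1}$ uniformly. The pair $(T,i)$ is again uniform among the pairs with $i\notin T$. Thus $\Delta_{t_j}(d^j)=\Delta_{t_j}(\psi)-\Delta_{t_{j-1}}(\psi)$ for $j\ge1$, and
$$\Delta_{t_J}(\psi)=\sum_{j=0}^J\Delta_{t_j}(d^j).\tag{2}$$

*3. One martingale for all the terms.* In each term of (2), replace the random training set by the initial segment $[t_j]$. This gives
$$W=\sum_{j=0}^J(\mathbb P_{[n]\setminus[t_j]}-\mathbb P)\,d^j_{[t_j]}=\sum_{i=1}^n\big(v_i(Z_i)-\mathbb Pv_i\big),\qquad v_i=\sum_{j:\,t_j<i}\frac{d^j_{[t_j]}}{r_j}.$$
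The function $v_i$ depends only on $Z_1,\dots,Z_{i-1}$. Its values lie in an interval of length $a_i=\sum_{j:t_j<i}c_j/r_j$. Exactly $\min(r_j,r_l)$ indices $i$ exceed both $t_j$ and $t_l$, so
$$\sum_ia_i^2=\sum_{j,l}\frac{c_jc_l}{r_jr_l}\min(r_j,r_l)=\sigma^2.$$
Applying Hoeffding's lemma conditionally to each term gives $\mathbb Ee^{\lambda W}\le e^{\lambda^2\sigma^2/8}$ for every real $\lambda$.

For a permutation $\pi$, let $W_\pi$ be the same statistic computed from $(Z_{\pi(1)},\dots,Z_{\pi(n)})$. It has the law of $W$. If $\pi$ is uniform, then $\pi([t_j])$ is a uniform subset of size $t_j$. So (2) reads $\Delta_{t_J}(\psi)=\mathbb E_\pi W_\pi$, and Jensen's inequality gives
$$\mathbb Ee^{\lambda\Delta_{t_J}(\psi)}\le\mathbb E_\pi\mathbb Ee^{\lambda W_\pi}\le e^{\lambda^2\sigma^2/8}.$$
Markov's inequality with $\lambda=\pm4\varepsilon/\sigma^2$, together with (1), proves the theorem. $\Box$

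### 3.2 Stability on average

**Theorem 9 (Rules that are stable on average).** Let $1\le r\le n$ be an integer and let $\beta>0$. Suppose that $b(t,t-1)\le\beta$ for $n-r<t\le n$. Then for all $\varepsilon>0$,
$$\Pr\big(|\widehat R_n-R_n|\ge\varepsilon+\beta\big)\le2\exp\Big(-\frac{2\varepsilon^2}{1/r+10\beta}\Big).$$
In particular, a rule of total influence at most $\kappa$ satisfies
$$\Pr\Big(|\widehat R_n-R_n|\ge\varepsilon+\frac{2\kappa}n\Big)\le2\exp\Big(-\frac{n\varepsilon^2}{1+10\kappa}\Big).\tag{3}$$

**Remark 10.** The choice $r=\lceil n/2\rceil$ gives the bound announced in the introduction. Its order is the one that [FV18] obtain when *every* single change of the sample has an effect of at most $\beta$. Under that stronger hypothesis the order can be improved [FV19, BKZ20]. Under ours it cannot, by Theorem 11.

**Proof.** Let $r_0=\min(r,\lceil1/(2\beta)\rceil)$. Apply Theorem 8 to the sequence $r_0,r_0-1,\dots,1$, with $c_0=1$ and $c_j=2\beta$ for $j\ge1$. Here $t_J=n-1$, so the two bias terms add up to at most $\beta$. Moreover,
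$$\sigma^2=\frac1{r_0}+\frac{4\beta(r_0-1)}{r_0}+4\beta^2\sum_{a=1}^{r_0-1}\frac{2a-1}a\le\frac1{r_0}+4\beta+8\beta^2(r_0-1).$$
Since $1/r_0\le1/r+2\beta$ and $r_0-1\le1/(2\beta)$, we get $\sigma^2\le1/r+10\beta$.

For (3), take $r=\lceil n/2\rceil$. Every integer $t>n-r$ exceeds $n/2$, so we may take $\beta=2\kappa/n$. $\Box$

**Theorem 11 (Optimality for local rules).** Let $1\le k\le n/4$. There exist a $k$-local classification rule and a distribution such that, for the $0$–$1$ loss and every integer $1\le q\le n/(4k)$,
$$\Pr\big(\widehat R_n-R_n\ge c\sqrt{kq/n}\big)\ge e^{-4q}.$$

**Proof.** Let $X$ be uniform on a set of $Q=\lceil4n/k\rceil\le5n/k$ cells, with the discrete metric. Let $Y$ be an independent uniform sign. If the cell of $x$ holds fewer than $k$ training examples, the rule predicts the product of their labels. Otherwise it predicts $+1$. This rule is $k$-local, and $R_n=1/2$.

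Condition on the $X_i$. The contributions of the cells to $n(\widehat R_n-1/2)$ are then independent and symmetric. Call a cell *light* if its number $N$ of examples lies between $1$ and $k$. In a light cell, the leave-one-out predictions are all right or all wrong, according to the product of the $N$ labels. Its contribution is therefore $\pm N/2$.

A given example shares its cell with at least $k$ others with probability at most $n/(Qk)\le1/4$. Hence, with probability at least $1/2$, the light cells hold at least $n/2$ examples. The cells with fewer than $k/20$ examples hold at most $n/4$ in all. On this event, at least $n/(4k)$ light cells thus have at least $k/20$ examples each.

From these cells, form $q$ disjoint groups of at least $n/(8kq)$ cells. The contribution of each group has variance at least $cnk/q$. By Lemma 20, it is at least $c\sqrt{nk/q}$ with probability at least $3/32$. The remaining cells contribute a nonnegative amount with probability at least $1/2$. The total is therefore at least $c\sqrt{nkq}$ with probability at least $\frac14(3/32)^q\ge e^{-4q}$. $\Box$

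## 4 Results for the bagged regressor

### 4.1 Upper bounds for subagging

In this subsection, $\mathcal H_\alpha$ denotes the following hypotheses: the rule is subagged as in Definition 5 with $1\le m<n$, and the loss has order $\alpha$ with constant $K$. Nothing else is assumed about the base learner or the distribution. For $0<u\le1$, put
$$\rho_\alpha(u)=\begin{cases}\sqrt u&\text{if }1<\alpha\le2,\\ \sqrt{u\ln(e/u)}&\text{if }\alpha=1,\\ u^{\alpha/2}&\text{if }0<\alpha<1.\end{cases}$$

**Theorem 12 (Out-of-bag estimate).** Under $\mathcal H_\alpha$, for all $1\le q\le\nu$,
$$\Pr\big(|\widehat R_n-R_n|>C_\alpha(1+K)\rho_\alpha(q/\nu)\big)\le2e^{-q}.\tag{4}$$
If $\alpha=2$, then for all $\varepsilon>0$,
$$\Pr\Big(|\widehat R_n-R_n|\ge\varepsilon+\frac{2K}\nu\Big)\le2\exp\Big(-\frac{\nu\varepsilon^2}{1+10K}\Big).\tag{5}$$

**Proof.** We first bound the fluctuations of the subagged predictor under further subsampling. The case $t=s-1$ of the next lemma is due to [SBW24a, SBW24b].

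**Lemma 13.** Let $|S|=s$ and $m\le t\le s$, and let $T$ be a uniform subset of $S$ of size $t$. For every data set and every $x$,
$$\mathbb E_T\phi_T(x)=\phi_S(x),\qquad\mathbb E_T\|\phi_T(x)-\phi_S(x)\|^2\le\frac{s-t}{t+1-m}.$$

*Proof of the lemma.* We omit $x$. The identity holds because a uniform $m$-subset of $T$ is a uniform $m$-subset of $S$.

For the inequality, assume $s>t$. Let $V$ be a uniform $m$-subset of $S$, and put $e_j=\mathbf 1\{j\notin V\}-(s-m)/s$. Then
$$\phi_{S\setminus\{j\}}-\phi_S=\frac s{s-m}\,\mathbb E_V[e_jh_V].$$
The covariance matrix of $(e_j)_{j\in S}$ is $\Lambda(I-\mathbf 1\mathbf 1^\top/s)$, where $\Lambda=\frac{m(s-m)}{s(s-1)}$. Its operator norm is $\Lambda$. The Cauchy–Schwarz inequality, applied to each coordinate of $h_V$, gives $\sum_j\|\mathbb E_V[e_jh_V]\|^2\le\Lambda\,\mathbb E_V\|h_V\|^2\le\Lambda$. Hence
$$\frac1s\sum_{j\in S}\|\phi_{S\setminus\{j\}}-\phi_S\|^2\le\frac m{(s-1)(s-m)}\le\frac1{s-m}.$$
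Now obtain $T$ from $S$ by deleting uniform elements one at a time. The successive predictions form a martingale, so the variances of the steps add. Their sum is at most $\sum_{u=t+1}^s1/(u-m)$, which proves the lemma.

Lemma 13 and Definition 6 give
$$b(s,t)\le K\Big(\frac{s-t}{t+1-m}\Big)^{\alpha/2}.\tag{6}$$
For $\alpha=2$, this yields $b(t,t-1)\le K/(t-m)$. Theorem 9 with $r=\lceil\nu/2\rceil$ and $\beta=2K/\nu$ proves (5).

We turn to (4). It is trivial if $q>\nu/8$, because $|\widehat R_n-R_n|\le1$ and $\rho_\alpha(u)\ge\sqrt u$. Otherwise, put $r_j=2^{J-j}\lceil q\rceil$, where $J$ is chosen so that $\nu/4<r_0\le\nu/2$. Then $t_j-t_{j-1}=r_j$ and $t_0-m\ge\nu/2$. By (6), Theorem 8 applies with
$$c_j=4(1+K)(r_j/\nu)^{\alpha/2},\qquad0\le j\le J.$$
We have $1/\max(r_j,r_l)=2^{-|j-l|/2}/\sqrt{r_jr_l}$ and $\sum_{a\in\mathbb Z}2^{-|a|/2}<6$. The inequality $2uv\le u^2+v^2$ then gives
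$$\sigma^2\le6\sum_{j=0}^J\frac{c_j^2}{r_j}=\frac{96(1+K)^2}\nu\sum_{j=0}^J\Big(\frac{r_j}\nu\Big)^{\alpha-1}.$$
The last sum is at most

- $C_\alpha$ if $\alpha>1$,
- $J+1\le\log_2(\nu/q)$ if $\alpha=1$,
- $C_\alpha(q/\nu)^{\alpha-1}$ if $\alpha<1$.

Thus $\varepsilon=\sigma\sqrt{q/2}$ is at most $C_\alpha(1+K)\rho_\alpha(q/\nu)$. By (6), each of the two bias terms in Theorem 8 is at most $K(4q/\nu)^{\alpha/2}\le4K\rho_\alpha(q/\nu)$. This proves (4). $\Box$

### 4.2 Lower bounds

For half-sample subagging, each of the three rates is attained, together with its dependence on the confidence level.

**Theorem 14 (Sharpness of the rates).** Let $0<\alpha\le2$ and $m=\lceil n/2\rceil$, and let $q$ be an integer with $1\le q\le n/64$. There exist a base learner with values in $[-1,1]$, a loss of order $\alpha$ with constant $1$, and a distribution such that
$$\Pr\big(\widehat R_n-R_n\ge c\,\rho_\alpha(q/n)\big)\ge e^{-4q}.$$

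**Proof.** Put $N=n/q\ge64$. Let $X$ be uniform on $[q]$, let $U$ be an independent uniform sign, and let $Y=(X,U)$. With $\tau$ the projection onto $[-1,1]$, the base learner is
$$h_V(x)=\tau\Big(\frac1{7\sqrt N}\sum_{i\in V:\,X_i=x}U_i\Big).$$

*1. The loss.* Let $J$ be the integer with $2^J\le\sqrt N<2^{J+1}$. Let $\mathcal J=\{0\}$ if $\alpha>1$, $\mathcal J=\{0,\dots,J\}$ if $\alpha=1$, and $\mathcal J=\{J\}$ if $\alpha<1$. For phases $\theta_{xj}$ to be chosen, we use sums of Weierstrass type:
$$L(a,(x,u))=\frac12+u\,g_x(a),\qquad g_x(a)=\frac14\sum_{j\in\mathcal J}2^{-j\alpha}\cos(2^ja+\theta_{xj}).$$
The loss lies in $[0,1]$. Since $U$ is independent of $X$, we have $R_n=1/2$.

If $\xi$ has variance $v$, then
$$|\mathbb E\cos(2^j\xi+\theta)-\cos(2^j\mathbb E\xi+\theta)|\le\min(2,4^jv/2).$$
For a single frequency, $2^{-j\alpha}\min(2,4^jv/2)\le2v^{\alpha/2}$. For $\alpha=1$, splitting the sum at $2^j\sqrt v=2$ gives $\sum_j2^{-j}\min(2,4^jv/2)\le4\sqrt v$. So $L$ has order $\alpha$ with constant $1$, whatever the phases.

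*2. The out-of-bag predictions.* Let $N_x^\pm$ be the number of examples with $X_i=x$ and $U_i=\pm1$. Call $x$ *good* if both counts are within $2\sqrt N$ of $N/2$. By Chebyshev's inequality, this has probability at least $3/4$. Hence at least $q/2$ values of $x$ are good with probability at least $1/2$. For a good $x$,
$$N/4\le N_x^\pm\le3N/4,\qquad|N_x^+-N_x^-|\le4\sqrt N.$$

The examples counted by $N_x^\pm$ all receive the same out-of-bag prediction, which we denote by $a_x^\pm$. Fix a good $x$ and one example of each sign at $x$. The two corresponding leave-one-out samples have $n-2$ examples in common, and differ only in the sign of the last one. Therefore
$$a_x^--a_x^+=\frac m{n-1}\,\mathbb E\Big[\tau\Big(\frac{\Sigma+1}{7\sqrt N}\Big)-\tau\Big(\frac{\Sigma-1}{7\sqrt N}\Big)\Big],$$
where $\Sigma$ is the sum of the signs at $x$ in a uniform $(m-1)$-subset of the common examples.

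Let $p_1$ and $p_2$ be the probabilities that this subset contains one given example and two given examples. Then
$$\mathbb E\Sigma^2=p_2(N_x^+-N_x^-)^2+(p_1-p_2)(N_x^++N_x^--2)\le18N.$$
So $|\Sigma|\le6\sqrt N$ with probability at least $1/2$. On that event the bracket equals $2/(7\sqrt N)$, and it always lies between $0$ and this value. We obtain
$$\frac1{14\sqrt N}\le a_x^--a_x^+\le\frac1{\sqrt N}.\tag{7}$$

*3. The phases.* Draw the phases independently and uniformly in $[0,2\pi]$, and condition on the data. We have $n(\widehat R_n-R_n)=\sum_xW_x$, where
$$W_x=N_x^+g_x(a_x^+)-N_x^-g_x(a_x^-)=\frac14\sum_{j\in\mathcal J}2^{-j\alpha}\operatorname{Re}\big(e^{\mathrm i\theta_{xj}}\zeta_{xj}\big)$$
and $\zeta_{xj}=N_x^+e^{\mathrm i2^ja_x^+}-N_x^-e^{\mathrm i2^ja_x^-}$. A term with a zero count is read as zero.

All the summands are independent and symmetric. The fourth moment of each is $3/2$ times its squared variance. For a good $x$, (7) and $2^j\le\sqrt N$ give
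$$|\zeta_{xj}|^2\ge4N_x^+N_x^-\sin^2\big(2^{j-1}(a_x^--a_x^+)\big)\ge cN4^j.$$
In each of the three cases, it follows that
$$\mathbb E_\theta W_x^2\ge cN\sum_{j\in\mathcal J}4^{j(1-\alpha)}\ge cN^2\rho_\alpha(1/N)^2.$$

By Lemma 20, every good $x$ satisfies $W_x\ge cN\rho_\alpha(1/N)$ with probability at least $3/32$, independently of the others. The sum over the remaining $x$ is nonnegative with probability at least $1/2$. Over the data and the phases together, we thus have $\widehat R_n-R_n\ge c\rho_\alpha(q/n)$ with probability at least $\frac14(3/32)^q\ge e^{-4q}$. By Fubini's theorem, some fixed choice of phases does at least as well. $\Box$

### 4.3 Bootstrap bags in finite number

We now consider the procedure used in practice. Draw $B$ independent bags, each made of $n$ draws with replacement. Train the base learner on each of them, with independent internal randomness, to obtain $\mathcal A$-valued predictors $h_1,\dots,h_B$.

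Let $\phi^B$ be their average. Let $\phi^B_{-i}$ be the average of those whose bag misses $i$, or a fixed element of $\mathcal A$ if there are none. Denote by $R_n^B$ the generalization error of $\phi^B$, and put
$$\widehat R_n^B=\frac1n\sum_{i=1}^nL(\phi^B_{-i}(X_i),Y_i).$$

**Theorem 15 (Breiman's estimate).** Suppose that the loss is $G$-Lipschitz in the prediction and has order $\alpha\ge1$ with constant $K$. Then for all $1\le q\le n$, with probability at least $1-3e^{-q}$,
$$|\widehat R_n^B-R_n^B|\le C_\alpha(1+K+G)\,\rho_\alpha(q/n)+CG\sqrt{q/B}.$$

For $\alpha>1$ and $B\ge n$, the right-hand side is of order $\sqrt{q/n}$, as for a test set of size $n$.

**Proof.** We may assume that $n$ exceeds an absolute constant and that $q\le n/4$, since the bound is otherwise trivial. Given the data, let $f$ be the mean of $h_1$, and let $f_{-i}$ be its mean given that the bag misses $i$.

*1. Comparison with subagging.* Put $m=\lfloor3n/4\rfloor$. A bag conditioned to miss $i$ consists of $n$ uniform draws from $[n]\setminus\{i\}$. Its *pattern* is the partition of the $n$ positions into blocks of equal draws. Given the pattern, the blocks receive distinct indices uniformly at random.

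The expected number of blocks is $(1-e^{-1}+o(1))n\le0.7n$. By the bounded differences inequality, there are more than $m$ blocks with probability $\eta\le e^{-n/200}$.

Define a new base learner on $m$ examples as follows. It draws a pattern conditioned to have at most $m$ blocks, assigns distinct indices of its sample to the blocks uniformly at random, and runs the original learner. Let $\phi_S$ be its subagged version. Then $\phi_{-i}$ is the mean of $h_1$ given that the bag misses $i$ and has at most $m$ blocks. Hence $\|\phi_{-i}-f_{-i}\|\le2\eta$ pointwise.

Let $N_0$ be the number of indices missed by the first bag. We have $\mathbb EN_0\ge n/4$ and, by bounded differences, $\operatorname{Var}N_0\le n/4$. Given the data,
$$\frac1n\sum_if_{-i}=\frac{\mathbb E[N_0h_1]}{\mathbb EN_0},$$
which is within $\mathbb E|N_0-\mathbb EN_0|/\mathbb EN_0\le2/\sqrt n$ of $f$. Since $\phi_{[n]}=\frac1n\sum_i\phi_{-i}$, we get $\|\phi_{[n]}-f\|\le2\eta+2/\sqrt n$.

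Apply Theorem 12 to the new learner, with $\nu\ge n/4$, and use the Lipschitz property. With probability at least $1-2e^{-q}$,
$$\Big|\frac1n\sum_iL(f_{-i}(X_i),Y_i)-\mathbb PL(f(X),Y)\Big|\le C_\alpha(1+K+G)\rho_\alpha(q/n).\tag{8}$$

*2. The Monte Carlo error.* Condition on the data, and fix $i$ and $x$. Let $I_b$ indicate that bag $b$ misses $i$. Since $\mathbb EI_b\ge1/4$, we have $\sum_bI_b\ge B/8$ except with probability $e^{-B/32}$. When this holds,
$$\|\phi^B_{-i}(x)-f_{-i}(x)\|\le\frac8B\Big\|\sum_{b=1}^BI_b\big(h_b(x)-f_{-i}(x)\big)\Big\|.$$
In all cases the left-hand side is at most $2$.

The summands are independent, centered and of norm at most $2$. The norm of their sum has mean at most $2\sqrt B$ and has bounded differences, so its $L^q$ norm is at most $C\sqrt{qB}$. Consequently, $\|\phi^B_{-i}(x)-f_{-i}(x)\|$ has $L^q$ norm at most
$$C\sqrt{q/B}+2e^{-B/(32q)}\le C\sqrt{q/B}.$$
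The same bound holds for $\|\phi^B(x)-f(x)\|$. By Minkowski's inequality, it also holds for
$$\frac1n\sum_i\|\phi^B_{-i}(X_i)-f_{-i}(X_i)\|+\mathbb P\|\phi^B(X)-f(X)\|.$$
This variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Multiplying by $G$ and adding (8) completes the proof. $\Box$

## 5 Results for the bagged classifier

Let $\mathcal Y$ be a finite set of at least two classes, and let $\mathcal A$ be the simplex of probability vectors on $\mathcal Y$. A base classifier returns a vertex of $\mathcal A$, so that $\phi_S(x)$ is the vector of vote shares. Let $\mathrm{err}_n$ be the misclassification probability of the plurality vote of $\phi_{[n]}$, with any rule for ties. Define the margin and its out-of-bag distribution function by
$$\mathrm{mg}(a,y)=a_y-\max_{y'\ne y}a_{y'},\qquad\widehat F(\gamma)=\frac1n\#\{i:\mathrm{mg}(\phi_{-i}(X_i),Y_i)\le\gamma\}.$$

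**Theorem 16 (Out-of-bag margin bound).** For every base classifier, every $0<\gamma\le1$ and every $q\ge1$, with probability at least $1-4e^{-q}$,
$$\widehat F(-\gamma)-\frac{11}\gamma\sqrt{\frac q\nu}\ \le\ \mathrm{err}_n\ \le\ \widehat F(\gamma)+\frac{11}\gamma\sqrt{\frac q\nu}.$$

**Remark 17.** Neither the number of classes nor the complexity of the base classifier appears. The margin cannot be dropped, as the classical majority example shows (see [KR99]). Let $n$ be even and $m$ odd, let the labels be fair coins independent of the inputs, and let the base classifier predict the majority label of its bag. The sample is exactly balanced with probability of order $n^{-1/2}$. Every out-of-bag vote is then wrong, although $\mathrm{err}_n=1/2$.

**Proof.** For $\theta\in\{0,-\gamma\}$, let $\Pi$ be the projection onto the closed convex set $\{a\in\mathbb R^{\mathcal Y}:\mathrm{mg}(a,y)\ge\theta+\gamma\}$. Put $w=a-\Pi a$ and
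$$L(a,y)=1-\big(1-2\|w\|^2/\gamma^2\big)_+^2.$$
The margin is $\sqrt2$-Lipschitz, so $\mathrm{mg}(a,y)\le\theta$ implies $\|w\|\ge\gamma/\sqrt2$. Hence
$$\mathbf 1\{\mathrm{mg}\le\theta\}\le L\le\mathbf 1\{\mathrm{mg}<\theta+\gamma\}.\tag{9}$$

The gradient of $\|w\|^2$ with respect to $a$ is $2w$, so
$$\nabla L=\frac8{\gamma^2}\big(1-2\|w\|^2/\gamma^2\big)_+\,w.$$
The map $a\mapsto w$ is $1$-Lipschitz. The map $w\mapsto(1-2\|w\|^2/\gamma^2)_+w$ is continuous and vanishes outside a ball. Inside the ball its Jacobian is symmetric, with eigenvalues in $[-2,1]$. Thus $\nabla L$ is $16/\gamma^2$-Lipschitz, and $L$ has order $2$ with $K=8/\gamma^2$.

Put $u=\gamma^{-1}\sqrt{q/\nu}$. We may assume $u\le1/11$. By (5), with probability at least $1-2e^{-q}$,
$$|\widehat R_n-R_n|\le9u+16u^2\le11u.$$
By (9), the choice $\theta=0$ gives the upper bound and $\theta=-\gamma$ gives the lower bound. $\Box$

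## 6 Results for predictor selection

The leave-one-out and out-of-bag estimates are often minimized over many candidates. With $M$ candidates, variance bounds guarantee an excess error of order $\sqrt{M/n}$. The exponential bounds replace $M$ by $\ln M$.

**Theorem 18 (Selection without a test set).** Consider the square loss, with responses and predictions in $[0,1]$. Take $M$ rules, each of one of the following kinds:

- a Nadaraya–Watson estimate with any nonnegative kernel;
- a nearest neighbor regressor with any metric and any number of neighbors;
- a subagged regressor with any base learner and $m\le n/2$.

Let $\hat\jmath$ minimize the estimate $\widehat R_{n,j}$ over $j\le M$. Then for $0<\delta<1$, with probability at least $1-\delta$,
$$R_{n,\hat\jmath}\le\min_{j\le M}R_{n,j}+2\sqrt{\frac{22\ln(2M/\delta)}n}+\frac8n.$$

The comparison is with the predictors trained on all $n$ examples. The bounds of [GKKW02, Chapter 8] for kernel and nearest neighbor estimates depend on the dimension, and this one does not.

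**Proof.** For the first two kinds, use (3) with $\kappa=2$. For the third, use (5) with $K=1$ and $\nu\ge n/2$. In every case,
$$\Pr\big(|\widehat R_{n,j}-R_{n,j}|\ge\varepsilon+4/n\big)\le2\exp(-n\varepsilon^2/22).$$
Take a union bound over $j$, and note that $R_{n,\hat\jmath}-\min_jR_{n,j}\le2\max_j|\widehat R_{n,j}-R_{n,j}|$. $\Box$

To conclude, stability on average over the deleted example is enough for the leave-one-out estimate to be sub-Gaussian. For half-sample subagging, the out-of-bag estimate has the accuracy of a test set, uniformly over the losses of order $\alpha$, exactly when $\alpha>1$. One finer point is not settled here. Lipschitz losses have order $1$, so our bound for them contains a factor $\sqrt{\ln(en/q)}$, whereas the losses used in Theorem 14 for $\alpha=1$ are not uniformly Lipschitz. Can this factor be removed for Lipschitz losses?

## 7 Appendices

We use two classical inequalities.

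**Hoeffding's lemma [HOE63].** If $\xi$ takes its values in an interval of length $a$, then $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2a^2/8}$ for every real $\lambda$.

**Bounded differences [McD89; DGL96, Chapter 9].** Let $F$ be a function of independent variables that changes by at most $a_i$ when the $i$-th variable is changed. Then $\operatorname{Var}F\le\frac14\sum_ia_i^2$, and for all $\varepsilon>0$,
$$\Pr(F-\mathbb EF\ge\var\epsilon)\le\exp\Big(-2\varepsilon^2\Big/\sum_ia_i^2\Big).$$

The lower bounds rely on the following inequality and its consequence.

**Theorem 19 (Paley–Zygmund).** If $\xi\ge0$ and $0<\mathbb E\xi^2<\infty$, then for $0<\theta<1$,
$$\Pr(\xi\ge\theta\,\mathbb E\xi)\ge(1-\theta)^2\frac{(\mathbb E\xi)^2}{\mathbb E\xi^2}.$$

**Lemma 20.** Let $W$ be a finite sum of independent bounded symmetric variables $\xi_j$ with $\mathbb E\xi_j^4\le3(\mathbb E\xi_j^2)^2$. Then $\Pr\big(W\ge\frac12\sqrt{\mathbb EW^2}\big)\ge3/32$.

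**Proof.** We may assume $\mathbb EW^2>0$. Expanding the fourth power gives $\mathbb EW^4\le3(\mathbb EW^2)^2$. Theorem 19 applied to $W^2$ yields $\Pr(W^2\ge\mathbb EW^2/4)\ge3/16$. The symmetry of $W$ gives the result. $\Box$
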